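# A Short Proof of the Risk Approximation for Thresholding Multiple Outcomes in Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard errors can be adjusted for spatial correlation by letting auxiliary outcomes decide which pairs of units may correlate. DellaVigna, Imbens, Kim, and Ritzwoller show that the root-mean-squared error of a simplified estimator of this type is close to an explicit expression for its absolute bias. Their theorem treats the variance of a sample mean in homoskedastic Gaussian data with a proportional, sparse, and well-conditioned covariance. It requires growth conditions and a threshold that retains few uncorrelated pairs. We give a short proof under the same hypotheses, and replace one error term by its square. The main tool is a variance inequality for sums over pairs of correlated Gaussian vectors. It also yields a short proof of their regret bound for a fixed grid of known thresholds, under their additional sign and rate conditions.

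## 1. Introduction

Units that are far apart can have strongly correlated outcomes. DellaVigna, Imbens, Kim, and Ritzwoller (2026), henceforth DIKR, propose to find such pairs by thresholding covariances computed across auxiliary outcomes. They call the resulting variance estimator Thresholding Multiple Outcomes (TMO). Their main theoretical result, the Risk Approximation theorem, shows in a Gaussian model that the relative risk of a simplified TMO estimator equals an explicit relative bias, up to a vanishing error. A second theorem builds on it to bound the regret of a data-driven threshold.

The proofs are long because the selection of each pair depends on the whole sample, through a regression on the outcome of interest. DIKR expand the variance of the estimator over quadruples of units and sort the quadruples into cases. They then bound first and second derivatives of covariances between selection indicators. The regret bound uses a second such analysis, together with exponential tilting and Fourier inversion.

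In this paper, we prove both theorems under the original hypotheses, without expanding over quadruples. We set out the model in Section 2. In Section 3, we state a variance inequality that reduces the problem to the probability that a pair is selected, given the data for one of its units. This is a one-dimensional normal tail probability. Its leading term does not depend on the other unit, and so drops out, because residuals sum to zero. The risk approximation follows. In Section 4, we turn to the regret bound. Section 5 concludes.

Proofs are in Appendix A, with supporting lemmas proved in Appendix B. The proof of the main theorem consists of Sections A.1–A.3, B.1, and B.2. No result of DIKR is used.

### Related Literature

The model, the estimator, and both theorems are due to DIKR, and we know of no other proofs. Their estimator is related to those of Conley (1999) and Bai, Choi, and Liao (2024). We keep several of their ideas: conditioning on the outcome of interest, using the zero sum of the residuals, and comparing with an infeasible estimator. For the regret bound, we also keep their oracle inequality and their device of residualizing on two outcomes at once. Like them, we use the fast decorrelation of even functions of Gaussian vectors (Veraar, 2009).

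Our variance inequality is an analogue of the variance formula of Hoeffding (1948) for U-statistics. It rests on a version of the Efron and Stein (1981) inequality for correlated Gaussian vectors. That version is known: it is the spectral gap bound for the Gaussian Gibbs sampler (Amit, 1996; Chimisov, Łatuszyński, and Roberts, 2018). We include a short proof by the tensor method of Goodman and Sokal (1989). Götze, Sambale, and Sinulis (2019) iterate inequalities of this kind for weakly dependent variables. Writing a U-statistic as an average of simpler statistics goes back to Hoeffding (1963). Our contribution is to combine these ideas in a form that allows a singular covariance, and to show that this replaces the case analysis in DIKR.

## 2. Thresholding Multiple Outcomes

### 2.1 Problem

We observe outcomes $Y_i^{(j)}$ for units $i=1,\dots,n$. Outcome $j=0$ is of interest, and outcomes $j=1,\dots,d$ are auxiliary. The target is $V=\operatorname{Var}(\bar Y^{(0)})$, where $\bar Y^{(j)}$ is the sample mean of outcome $j$.

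Limits are taken as $n,d\to\infty$. The positive constants $c$ and $C$ may change between appearances and do not depend on $n$, $d$, $s$, or the threshold. We write $a\lesssim b$ for $a\le Cb$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\nu$ for the $L^\nu$ norm. The next three conditions collect the five maintained assumptions of DIKR.

**Assumption 2.1 (Gaussianity and Proportionality).** *The outcomes are jointly Gaussian, $\mathbb E[Y_i^{(j)}]$ does not depend on $i$, and $\operatorname{Cov}(Y_i^{(j)},Y_k^{(l)})=\lambda_{ik}\gamma_{jl}$ for matrices $\Lambda=(\lambda_{ik})$ and $\Gamma=(\gamma_{jl})$.*

**Assumption 2.2 (Homoskedasticity and Conditioning).** *The matrices $\Lambda$ and $\Gamma$ have unit diagonals and eigenvalues in $[c,C]$.*

**Assumption 2.3 (Sparsity and Balance).** *Each row of $\Lambda$ has at most $s$ nonzero off-diagonal entries, where $1\le s<n-1$, and $\max_i\sum_k|\lambda_{ik}|\lesssim nV$.*

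A pair is *null* if $\lambda_{ik}=0$. Since $V=\mathbf 1^\top\Lambda\mathbf 1/n^2$, the assumptions imply that

$$V\asymp 1/n\qquad\text{and}\qquad\max_i\sum_k|\lambda_{ik}|\lesssim1.\tag{2.1}$$

### 2.2 The Estimator

Put $\hat\varepsilon_i^{(j)}=Y_i^{(j)}-\bar Y^{(j)}$. Let $\hat\varepsilon^{(j;0)}$ be the least squares residual of $\hat\varepsilon^{(j)}$ on $\hat\varepsilon^{(0)}$. The simplified TMO estimator with threshold $\delta\ge0$ is

$$\hat V(\delta)=\frac1{n^2}\sum_{i,k}\hat\varepsilon_i^{(0)}\hat\varepsilon_k^{(0)}\,\mathbb I\{|\hat\lambda_{ik}|\ge\delta\},\qquad\text{where}\qquad\hat\lambda_{ik}=\frac1d\sum_{j=1}^d\hat\varepsilon_i^{(j;0)}\hat\varepsilon_k^{(j;0)}.$$

Its relative risk is $R(\delta)=\|\hat V(\delta)-V\|_2/V$. We consider thresholds in the set

$$\Delta(\eta)=\big\{\delta\ge0:\ \mathbb P\{|\hat\lambda_{ik}|\ge\delta\}\le V^\eta\text{ for every null pair}\big\}.$$

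## 3. Bias and Risk

### 3.1 Sums over Pairs

Let $Z$ be a Gaussian matrix with rows $Z_1,\dots,Z_n$ and an arbitrary mean. We say that $Z$ has *row covariance* $K$ if $\operatorname{Cov}(Z_i,Z_k)=K_{ik}\Omega$ for a fixed positive definite matrix $\Omega$.

**Lemma 3.1 (Variance of a Sum over Pairs).** *Fix $\theta\in(0,1]$. Let $Z$ have row covariance $K$. Suppose that every principal submatrix of $K$ of order $\lceil\theta n\rceil\ge2$ is positive definite with condition number at most $\kappa$. If $f_{ik}=f_{ki}$ are square-integrable functions of $(Z_i,Z_k)$, then*

$$\operatorname{Var}\Big(\sum_{i,k}f_{ik}\Big)\le C_{\theta,\kappa}\bigg(\sum_{i,k}\mathbb E[f_{ik}^2]+\sum_i\mathbb E\Big[\Big(\sum_k\mathbb E[f_{ik}\mid Z_i]\Big)^2\Big]\bigg).$$

The functions may be discontinuous, and $K$ itself may be singular. We need both features, since we threshold regression residuals.

### 3.2 Risk Approximation

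Let $N$ be standard normal, and write $F(z,\mu,\sigma^2)=\mathbb P\{|\mu+\sigma N|\ge z\}$. Put $v=d^{-2}\sum_{j,l\ge1}\gamma_{jl}^2$. The bias approximation of DIKR is

$$B(\delta)=\frac1{n^2}\sum_{i,k}\lambda_{ik}\big(Q_{ik}(\delta)-1\big),\qquad Q_{ik}(\delta)=F\big(\delta,\lambda_{ik},v(1+\lambda_{ik}^2)\big)-F(\delta,0,v).$$

**Theorem 3.1 (Risk Approximation).** *Let Assumptions 2.1–2.3 hold, and fix $\eta\in(0,1]$. If $dV^{1+\eta}\log(1/V)+s\sqrt d/n\to0$, then, for all large $n,d$ and uniformly over $\delta\in\Delta(\eta)$,*

$$\Big|R(\delta)-\frac{|B(\delta)|}V\Big|\le\frac{\|\hat V(\delta)-V-B(\delta)\|_2}V\lesssim V^{\eta/2}+dV^{1+\eta}\log(1/V)+\frac1{\sqrt d}+\Big(\frac{s\sqrt d}n\Big)^{1/2}.$$

DIKR have the square root of the second term on the right. As this term tends to zero, Theorem 3.1 implies their Risk Approximation theorem. It also implies their bound on the standard deviation of $\hat V(\delta)$.

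*Remark 3.1.* Given $x=\hat\varepsilon^{(0)}$, the orthogonalized auxiliary outcomes form a Gaussian matrix $Z$, and $\hat V(\delta)$ is a sum over pairs of its rows. Given $Z_i$, the pair $(i,k)$ is selected with probability $\phi_i+e_{ik}$, where $e_{ik}$ is small for null pairs. Since $\sum_kx_k=0$, the term $\phi_i$ disappears from the inner sum in Lemma 3.1. The remaining terms can be bounded in absolute value, one pair at a time. ∎

## 4. Threshold Choice

Fix a grid $0<\eta_1<\dots<\eta_g\le1$. Treat the thresholds $\delta_h=\inf\Delta(\eta_h)$ as known, as DIKR do in their regret theorem. Put $\operatorname{Bias}(h)=\mathbb E[\hat V(\delta_h)]-V$, and let $h^\star$ be the largest minimizer of $|\operatorname{Bias}(h)|$.

Let $\hat V^{(j)}$ be the estimator with the roles of outcomes $0$ and $j$ exchanged. Let $\hat\omega_j$ be the sample correlation of these two outcomes. The selected index $\hat h$ is the largest maximizer of $\hat V(\delta_h)-\hat\xi(\delta_h)$, where

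$$\hat\xi(\delta)=\bigg(\frac1d\sum_{j=1}^d\frac{(\hat V^{(j)}(\delta)-\hat V(\delta))^2}{1-\hat\omega_j^2}\bigg)^{1/2}.$$

**Assumption 4.1 (Non-Positive Bias).** *For every $t\ge0$, it holds that $0\le n^{-2}\sum_{i,k}\lambda_{ik}\mathbb I\{|\lambda_{ik}|\ge t\}\le V$.*

**Theorem 4.1 (Regret).** *Let Assumptions 2.1–2.3 and 4.1 hold, let the grid be fixed, and suppose that*

$$\mathcal R=\sqrt{dV}\log^{3/2}(1/V)+\frac{\log(1/V)}{\sqrt d}+\Big(\frac{s\sqrt d}n\Big)^{1/2}\to0.$$

*Then both*

$$\frac{|\operatorname{Bias}(\hat h)|-|\operatorname{Bias}(h^\star)|}V\qquad\text{and}\qquad R(\delta_{\hat h})-\min_hR(\delta_h)$$

*are $O_p(V^{\eta_{h^\star}/2}+\mathcal R)$.*

This is the Consistent Regret Minimization theorem of DIKR.

*Remark 4.1.* At a grid point with $V^{\eta_h/2}=O(\mathcal R)$, the bounds behind Theorem 3.1 suffice. At the other grid points, the estimators $\hat V^{(j)}$ need only be described up to errors of order $o(V^{\eta_h/2})$. No rate is needed for these errors, and a second application of Lemma 3.1 controls them. ∎

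## 5. Conclusion

In the Gaussian model of DIKR, the risk approximation and the regret bound follow from one variance inequality and standard Gaussian estimates. We have not revisited their minimax bound, their characterization and estimation of the thresholds, or the finer remainder in their separate bias lemma. None of these is needed for the two theorems proved here.

## Appendix A. Proofs of the Main Results

### A.1 Notation and Standard Facts

Write

$$\ell=\log n,\qquad\alpha=s\sqrt d/n,\qquad r=\ell(n+d)/n^2.$$

By (2.1), the hypotheses of either theorem imply that $\alpha+r\to0$. All asymptotic bounds are for large $n,d$.

We use Pinsker's inequality, the Berry–Esseen theorem for independent summands, and the following facts. Facts (G3) and (G4) are needed only for Theorem 4.1.

**(G1)** If $X\sim\mathsf N(0,\Sigma)$ in $\mathbb R^a$ and $\|\Sigma\|_{\rm op}\le C$, then

$$\mathbb P\big\{\big||X|^2-\operatorname{tr}\Sigma\big|>t\big\}\le2\exp(-c\min\{t^2/a,t\})$$

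(Rudelson and Vershynin, 2013). Suppose that $X'$ has the same law, is jointly Gaussian with $X$, and satisfies $\operatorname{Cov}(X,X')=\gamma\Sigma$. Then Wick's formula gives $\operatorname{Cov}(X^\top AX,X'^\top AX')=2\gamma^2\operatorname{tr}(A\Sigma A\Sigma)$ for symmetric $A$.

**(G2)** Let $G$ be standard Gaussian in a Euclidean space $\mathcal H$. The Hermite expansion assigns to each square-integrable $f(G)$ symmetric tensors $f_a\in\mathcal H^{\otimes a}$, with $f_1=\mathbb E[f(G)G]$ and $\operatorname{Var}(f)=\sum_{a\ge1}|f_a|^2$. If $P$ is an orthogonal projection, the tensors of $\mathbb E[f\mid PG]$ are $P^{\otimes a}f_a$ (Janson, 1997, Theorems 2.6, 4.5, and 4.9).

**(G3)** In the same notation, $\sum_a3^{-a}|f_a|^2\le\|f\|_{4/3}^2$ (Nelson, 1973).

**(G4)** If $f$ is a nonzero polynomial of degree at most two in $G$, then $\mathbb P\{|f|\le t\|f\|_2\}\le C\sqrt t$ for $t>0$ (Carbery and Wright, 2001).

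### A.2 Proof of Lemma 3.1

We apply the following inequality twice.

**Lemma A.1 (Tensorization).** *Let $Z$ have a positive definite row covariance with condition number at most $\kappa$. Let $Z_{-i}$ collect the rows other than $Z_i$. Then every square-integrable $f(Z)$ satisfies*

$$\operatorname{Var}(f)\le\kappa\sum_i\mathbb E[\operatorname{Var}(f\mid Z_{-i})].$$

Draw a set $I$ of $\lceil\theta n\rceil$ units uniformly at random, independently of $Z$. Let $\pi_a$ be the probability that $a$ given units all lie in $I$, so that $\pi_1\ge\pi_2\ge\theta^2/2$. Then $\sum_{i,k}f_{ik}$ is the average over $I$ of

$$f_I=\frac1{\pi_1}\sum_{i\in I}f_{ii}+\frac1{\pi_2}\sum_{i,k\in I,\ i\ne k}f_{ik}.$$

By convexity, it suffices to bound the average of $\operatorname{Var}(f_I)$.

Fix $I$ and apply Lemma A.1 to the rows in $I$. The $i$th conditional variance is bounded by the second moment of the terms that involve $Z_i$. Thus,

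$$\operatorname{Var}(f_I)\le C_{\theta,\kappa}\sum_{i\in I}\Big(\mathbb E[f_{ii}^2]+\mathbb E\Big[\Big(\sum_{k\in I\setminus\{i\}}f_{ik}\Big)^2\Big]\Big).$$

Given $Z_i$, the other rows in $I$ are Gaussian. The inverse of their row covariance is a principal submatrix of $(K_{II})^{-1}$, so its condition number is at most $\kappa$. Put $\bar f_{ik}=\mathbb E[f_{ik}\mid Z_i]$. Applying Lemma A.1 conditionally on $Z_i$ gives

$$\mathbb E\Big[\Big(\sum_{k\in I\setminus\{i\}}f_{ik}\Big)^2\Big]\le\mathbb E\Big[\Big(\sum_{k\in I\setminus\{i\}}\bar f_{ik}\Big)^2\Big]+\kappa\sum_k\mathbb E[f_{ik}^2].$$

Finally, averaging over $I$ restores the full inner sum:

$$\mathbb E_I\Big[\mathbb I\{i\in I\}\Big(\sum_{k\in I\setminus\{i\}}\bar f_{ik}\Big)^2\Big]=\pi_3\Big(\sum_{k\ne i}\bar f_{ik}\Big)^2+(\pi_2-\pi_3)\sum_{k\ne i}\bar f_{ik}^2.$$

The result follows from the bounds $\mathbb E[\bar f_{ik}^2]\le\mathbb E[f_{ik}^2]$ and $(\sum_{k\ne i}\bar f_{ik})^2\le2(\sum_k\bar f_{ik})^2+2f_{ii}^2$. ∎

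### A.3 Proof of Theorem 3.1

Until the last paragraph, $\delta\ge0$ is arbitrary and the only growth condition used is $\alpha+r\to0$.

**Step 1: Conditioning.** Put $H=I_n-\mathbf 1\mathbf 1^\top/n$ and $x=\hat\varepsilon^{(0)}$. Then $x\sim\mathsf N(0,M)$ with $M=H\Lambda H$, and (2.1) gives $|M_{ik}-\lambda_{ik}|\lesssim1/n$. A subscript $x$ denotes conditioning on $x$. In particular, $\|\cdot\|_x$ is the conditional $L^2$ norm.

Put $\varepsilon^{(j)}=Y^{(j)}-\mathbb E[Y^{(j)}]$. Let $U$ be the $n\times d$ matrix with columns $\varepsilon^{(j)}-\gamma_{0j}\varepsilon^{(0)}$. It is independent of $x$ and has row covariance $\Lambda$, with $\Omega=(\gamma_{jl}-\gamma_{0j}\gamma_{0l})_{j,l\ge1}$.

The inverse of $\Omega$ is a principal submatrix of $\Gamma^{-1}$. After padding with zeros, both $\Omega$ and $(\gamma_{jl})_{j,l\ge1}$ differ from $\Gamma$ by matrices of bounded rank and norm. Hence,

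$$cI_d\preceq\Omega\preceq CI_d,\qquad\operatorname{tr}\Omega=d+O(1),\qquad\|\Omega\|_{\rm F}^2=d^2v+O(1).\tag{A.1}$$

Let $\Theta$ have the two orthonormal columns $\mathbf 1/\sqrt n$ and $x/|x|$, and put $\Pi=I_n-\Theta\Theta^\top$. Since $\Pi$ annihilates $\mathbf 1$ and $\varepsilon^{(0)}$, the vectors $\hat\varepsilon^{(j;0)}$ are the columns of $Z=\Pi U$. Given $x$, the matrix $Z$ is centered Gaussian with row covariance $K=\Pi\Lambda\Pi$. Define

$$A_{ik}=\mathbb I\{|\langle Z_i,Z_k\rangle|\ge d\delta\},\qquad\check A_{ik}=\mathbb I\{|\langle U_i,U_k\rangle|\ge d\delta\},$$

$$T=\frac{x^\top Ax}n=n\hat V(\delta),\qquad\check T=\frac{x^\top\check Ax}n,\qquad m=n(V+B(\delta))=\frac1n\sum_{i,k}\lambda_{ik}Q_{ik}(\delta).$$

Put $w_i=1+|x_i|+|(\Lambda x)_i|$, so that $\mathbb E[e^{cw_i^2}]\le C$. Let $\mathcal G$ be the event that

$$|x|^2\ge n/2,\qquad\max_iw_i^2\le C\ell,\qquad\max_{|I|=\lceil\theta n\rceil}\sum_{i\in I}x_i^2\le n/8.$$

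For small $\theta$, (G1) shows that a given $I$ violates the last condition with probability at most $2e^{-cn}$, where $c$ does not depend on $\theta$. Fix $\theta<1/4$ small enough that there are at most $e^{cn/2}$ such sets. Together with (G1) and a union bound for the first two conditions, this gives $\mathbb P(\mathcal G^c)\le n^{-6}$. Since $|T|,|\check T|\le|x|^2$ and $|m|\lesssim1$, Hölder's inequality gives

$$\big\|(|T|+|\check T|+|m|)\,\mathbb I_{\mathcal G^c}\big\|_2\lesssim n\,\mathbb P(\mathcal G^c)^{1/4}\le n^{-1/2}.\tag{A.2}$$

On $\mathcal G$, the $i$th rows of $\Theta$ and $\Lambda\Theta$ have norm $O(w_i/\sqrt n)$. Expanding $\Pi\Lambda\Pi$ therefore gives

$$|K_{ik}-\lambda_{ik}|\lesssim w_iw_k/n\lesssim\ell/n.\tag{A.3}$$

Moreover, any $\lceil\theta n\rceil$ rows of $\Theta$ have total squared norm at most $1/2$. The corresponding principal submatrix of $\Pi$ thus has eigenvalues at least $1/2$. Consequently, on $\mathcal G$, Lemma 3.1 applies to every row covariance lying between $c\Pi$ and $CI_n$, and in particular to $K$.

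For a function $\chi$ of $x$, write $\chi=O_*(a)$ if, for each fixed $\nu\ge1$, the bound $\|\chi\mathbb I_{\mathcal G}\|_\nu\le C_\nu a$ eventually holds uniformly over thresholds and units. Such bounds can be multiplied and summed, by the inequalities of Hölder and Minkowski. For example, $x_i=O_*(1)$ and $K_{ik}-\lambda_{ik}=O_*(1/n)$.

**Step 2: One pair.** Fix $x\in\mathcal G$ and put $X_i=Z_i/\sqrt{K_{ii}}\sim\mathsf N(0,\Omega)$. Regressing $Z_k$ on $Z_i$ shows that

$$\mathbb P_x\{A_{ik}=1\mid Z_i\}=F(z_i,\mu_{ik},\sigma_{ik}^2),\tag{A.4}$$

where

$$z_i=\frac{d\delta}{|\Omega^{1/2}X_i|},\qquad\mu_{ik}=\frac{K_{ik}|X_i|^2}{|\Omega^{1/2}X_i|},\qquad\sigma_{ik}^2=K_{ii}K_{kk}-K_{ik}^2.$$

Write this probability as $\phi_i+e_{ik}$, where $\phi_i=F(z_i,0,1)$. The mean $p=\mathbb E_x[\phi_i]$ depends on neither $x$ nor $i$. It equals $\mathbb P\{\check A_{ik}=1\}$ for every null pair. Put $\bar p=p+1/n$.

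**Lemma A.2 (Conditional Selection).** *Let Assumptions 2.1–2.3 hold, and suppose that $r\to0$.*

*(i) For every pair, $\|e_{ik}\|_x\le C\min\{1,d\lambda_{ik}^2\}+O_*(1/n+d/n^2)$.*

*(ii) For every null pair, $\mathbb E_x|e_{ik}|=O_*(\bar pr)$ and $\|e_{ik}\|_x^2=O_*(\bar pr^2)$.*

For null pairs, Part (ii) gives

$$\mathbb P_x\{A_{ik}=1\}=p+O_*(\bar pr)\qquad\text{and}\qquad\mathbb P\{A_{ik}=1\}=p+O(\bar pr).\tag{A.5}$$

**Step 3: Conditional variance.** Apply Lemma 3.1, given $x$, to $f_{ik}=x_ix_kA_{ik}/n$. As $\sum_kx_k\phi_i=0$, we obtain

$$\operatorname{Var}_x(T)\lesssim\frac1{n^2}\sum_{i,k}x_i^2x_k^2\,\mathbb P_x\{A_{ik}=1\}+\frac1{n^2}\sum_ix_i^2\Big(\sum_k|x_k|\,\|e_{ik}\|_x\Big)^2.$$

The first term is $O_*(\bar p+s/n)$ by (A.5). For the second, sparsity, (2.1), and the bound $\min\{1,t^2\}\le|t|$ give

$$\sum_k\min\{1,d\lambda_{ik}^2\}\lesssim\min\{s,\sqrt d\}\le\sqrt{n\alpha}.\tag{A.6}$$

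Also, $s(1/n+d/n^2)\le\alpha+\alpha^2$. By Lemma A.2, the non-null pairs therefore contribute $O_*(\sqrt{n\alpha})$ to the inner sum, and the null pairs contribute $O_*(nr\sqrt{\bar p})$. Since $n\bar p\ge1$, we conclude that

$$\operatorname{Var}_x(T)=O_*\big(\bar p+(n\bar pr)^2+\alpha\big).\tag{A.7}$$

**Step 4: Conditional mean.** The blocks of $K$ and $\Lambda$ indexed by $\{i,k\}$ are well conditioned and differ by $O_*(1/n)$. The Kullback–Leibler divergence between the conditional laws of $(Z_i,Z_k)$ and $(U_i,U_k)$ is thus $O_*(d/n^2)$. Pinsker's inequality gives $\mathbb E_x[A_{ik}-\check A_{ik}]=O_*(\sqrt d/n)$. We use this for the $O(ns)$ non-null pairs, and (A.5) for the others, to obtain

$$\mathbb E_x[T-\check T]=O_*(n\bar pr+\alpha).\tag{A.8}$$

After diagonalizing $\Omega$, the variable $\langle U_i,U_k\rangle/d$ is a sum of $d$ independent Gaussian products with comparable weights. By (A.1), its mean is $\lambda_{ik}+O(1/d)$ and its variance is $v(1+\lambda_{ik}^2)(1+O(1/d))\asymp1/d$. The Berry–Esseen theorem gives

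$$\mathbb P\{\check A_{ik}=1\}=F\big(\delta,\lambda_{ik},v(1+\lambda_{ik}^2)\big)+O(d^{-1/2}).\tag{A.9}$$

Put $\check Q_{ik}=\mathbb P\{\check A_{ik}=1\}-p$. This is zero for null pairs, and equals $Q_{ik}(\delta)+O(d^{-1/2})$ for all pairs. As $\sum_kx_k=0$, we have $\mathbb E_x[\check T]=x^\top\check Qx/n$. Hence, (G1) and (2.1) give

$$\operatorname{Var}(\mathbb E_x[\check T])\lesssim\frac sn,\qquad\mathbb E[\check T]=\frac1n\sum_{i,k}M_{ik}\check Q_{ik}=m+O\Big(\frac sn+\frac1{\sqrt d}\Big).\tag{A.10}$$

**Step 5: Conclusion.** Combining (A.2), (A.7), (A.8), and (A.10), we find that

$$\|T-m\|_2\lesssim\sqrt{\bar p}+n\bar pr+\sqrt\alpha+d^{-1/2},\qquad|\mathbb E[T]-m|\lesssim n\bar pr+\sqrt\alpha+d^{-1/2}.\tag{A.11}$$

Now let $\delta\in\Delta(\eta)$. A null pair exists because $s<n-1$, so (A.5) gives $\bar p\lesssim V^\eta+1/n\lesssim V^\eta$. It follows that

$$n\bar pr=\bar p\,\ell\,(1+d/n)\lesssim V^{\eta/2}+dV^{1+\eta}\log(1/V).$$

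Dividing the first bound in (A.11) by $nV\asymp1$ proves the second inequality of the theorem. The first is the triangle inequality in $L^2$. ∎

### A.4 Proof of Theorem 4.1

Put $q_h=V^{\eta_h}$, $m_h=n(V+B(\delta_h))$, and $D_h^{(j)}=n\hat V^{(j)}(\delta_h)-m_h$, where $\hat V^{(0)}=\hat V$. We use the following description of these errors.

**Lemma A.3 (Variation across Outcomes).** *Let Assumptions 2.1–2.3 hold, suppose that $\mathcal R\to0$, and fix $h$.*

*(i) It holds that $\max_j\|D_h^{(j)}\|_2\lesssim\sqrt{q_h}+\mathcal R$ and $|\mathbb E[D_h^{(0)}]|\lesssim q_h\ell+\mathcal R$.*

*(ii) If $\mathcal R=o(\sqrt{q_h})$, then $d^{-1}\sum_{j\ge1}D_h^{(j)}=o_p(\sqrt{q_h})$. In this case, for each $\epsilon>0$, there is also a $c_\epsilon>0$ such that $d^{-1}\sum_{j\ge1}(D_h^{(j)})^2\ge c_\epsilon q_h$ eventually holds with probability at least $1-\epsilon$.*

We first check that $m_h\le nV$. Let $\psi(t)=F(\delta,t,v(1+t^2))$ for $t\ge0$. Let $\varphi_\pm$ be the standard normal density at $(\delta\pm t)/\sqrt{v(1+t^2)}$. Then $\psi'(t)$ is a positive multiple of $(1+\delta t)\varphi_--(1-\delta t)\varphi_+\ge0$. Since

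$$Q_{ik}(\delta)=\int_0^1\psi'(t)\,\mathbb I\{|\lambda_{ik}|\ge t\}\,dt,$$

Assumption 4.1 gives $m_h\le nV$. By Part (i) of Lemma A.3,

$$n|\operatorname{Bias}(h)|=nV-m_h+O(q_h\ell+\mathcal R).\tag{A.12}$$

The selector maximizes $m_h-u_h$, where $u_h=n\hat\xi(\delta_h)-D_h^{(0)}$. We bound $u_h$ from both sides.

For the upper bound, (G1) shows that each sample variance or covariance of the outcomes has mean $\gamma_{jl}+O(1/n)$ and variance $O(1/n)$. Since $d/n\to0$, Chebyshev's inequality and a union bound give $\max_j|\hat\omega_j-\gamma_{0j}|=o_p(1)$. Assumption 2.2 gives $|\gamma_{0j}|\le1-c$ for $j\ge1$. Thus, Part (i) implies that $u_{h^\star}=O_p(\rho)$, where $\rho=\sqrt{q_{h^\star}}+\mathcal R$.

For the lower bound, recall that a sequence is bounded in probability if every subsequence has a further subsequence with that property. We may therefore assume that, for each $h$, either $\sqrt{q_h}=O(\mathcal R)$ or $\mathcal R=o(\sqrt{q_h})$. In the second case, Lemma A.3 gives $D_h^{(0)}=O_p(\sqrt{q_h})$ and

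$$n^2\hat\xi(\delta_h)^2\ge\frac1d\sum_{j\ge1}\big(D_h^{(j)}-D_h^{(0)}\big)^2=\big(D_h^{(0)}\big)^2+\frac1d\sum_{j\ge1}\big(D_h^{(j)}\big)^2+o_p(q_h).$$

For fixed $c>0$, the function $y\mapsto\sqrt{y^2+c}-y$ is bounded away from zero on bounded sets. Hence, for each $\epsilon>0$, there are positive constants such that

$$u_h\ge c_\epsilon\sqrt{q_h}-C_\epsilon\mathcal R\tag{A.13}$$

eventually holds with probability at least $1-\epsilon$. In the first case, (A.13) follows from $u_h\ge-|D_h^{(0)}|$ and Part (i).

By definition, $m_{h^\star}-m_{\hat h}+u_{\hat h}\le u_{h^\star}$. Substitute (A.12) and (A.13), using $q_h\ell=o(\sqrt{q_h})$ and the finiteness of the grid. After adjusting the constants,

$$n\big(|\operatorname{Bias}(\hat h)|-|\operatorname{Bias}(h^\star)|\big)+c_\epsilon\sqrt{q_{\hat h}}\le C_\epsilon\rho$$

eventually holds with probability at least $1-\epsilon$. Both terms on the left are nonnegative, so each is $O_p(\rho)$. This proves the first claim. For the second, Part (i) gives, for every $h$,

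$$\frac{|\operatorname{Bias}(h^\star)|}V\le R(\delta_h)\le\frac{|\operatorname{Bias}(h)|}V+C(\sqrt{q_h}+\mathcal R).$$

Apply the upper bound at $\hat h$ and the lower bound at the minimizer of the risk. ∎

## Appendix B. Proofs of the Supporting Lemmas

### B.1 Proof of Lemma A.1

After centering and transforming each row, we may write $Z=K^{1/2}G$ for a standard Gaussian matrix $G$. Let $y_i$ be the $i$th column of $K^{-1/2}$, scaled to unit length. The columns of $K^{1/2}$ other than the $i$th span $y_i^\perp$. Conditioning on $Z_{-i}$ is therefore the same as conditioning on $P_iG$, where $P_i$ is left multiplication by $I-y_iy_i^\top$.

Since $(K^{-1})_{ii}\le1/\lambda_{\min}(K)$, we have

$$\sum_iy_iy_i^\top\succeq\lambda_{\min}(K)K^{-1}\succeq\kappa^{-1}I.$$

Moreover, $P_i^{\otimes a}\preceq P_i\otimes I^{\otimes(a-1)}$ for $a\ge1$. Thus, (G2) gives

$$\begin{aligned}\sum_i\mathbb E[\operatorname{Var}(f\mid Z_{-i})]&=\sum_{a\ge1}\sum_i\big\langle f_a,(I-P_i^{\otimes a})f_a\big\rangle\\&\ge\sum_{a\ge1}\Big\langle f_a,\Big(\sum_i(I-P_i)\otimes I^{\otimes(a-1)}\Big)f_a\Big\rangle\ge\frac{\operatorname{Var}(f)}\kappa.\end{aligned}$$

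This is the required bound. ∎

### B.2 Proof of Lemma A.2

**Part (i).** For all $z\ge0$, $\mu$, and $\sigma$, it holds that

$$|F(z,\mu,\sigma^2)-F(z,0,1)|\lesssim\mu^2+|\sigma^2-1|.\tag{B.1}$$

This is trivial if $|\sigma^2-1|>1/2$. Otherwise, $F$ is even in $\mu$ with a bounded second derivative, and $F(z,0,\sigma^2)$ has a bounded derivative in $\sigma^2$.

Now use $|\mu_{ik}|\lesssim|K_{ik}||X_i|$, $\||X_i|^2\|_x\lesssim d$, and (A.3). These give

$$\|e_{ik}\|_x\le Cd\lambda_{ik}^2+O_*(1/n+d/n^2).$$

Since also $|e_{ik}|\le1$, the claim follows.

**Part (ii).** Drop the subscripts from $\mu_{ik}$ and $\sigma_{ik}$. Put $w=w_i^2+w_k^2$ and $t=\sqrt r\,w$. By (G1), $|X_i|^2\le C(d+\ell)$ with conditional probability at least $1-n^{-6}$. On this event, (A.3) gives

$$|\mu|\sqrt\ell\lesssim t\qquad\text{and}\qquad\ell\,|\sigma^2-1|\lesssim rw\le\min\{t,t^2\}.$$

As $w\le C\ell$ on $\mathcal G$, we have $|\mu|=o(\sqrt\ell)$ and $\sigma\to1$. Hence, each of $|N|$ and $|\mu+\sigma N|$ exceeds $4\sqrt\ell$ with probability at most $n^{-6}$.

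The density ratio $L$ of $|\mu+\sigma N|$ to $|N|$ satisfies

$$\log L(y)=-\log\sigma+\frac{y^2}2\Big(1-\frac1{\sigma^2}\Big)-\frac{\mu^2}{2\sigma^2}+\log\cosh\Big(\frac{\mu y}{\sigma^2}\Big).$$

For $0\le y\le4\sqrt\ell$, each term is $O(\min\{t,t^2\})$. For the third term, use $\mu^2\le\min\{|\mu|\sqrt\ell,\mu^2\ell\}$. For the fourth, use $0\le\log\cosh u\le\min\{|u|,u^2\}$. Thus, $|L(y)-1|\le Ct^2e^{Ct}$ on this range. Integrating over $y\ge z_i$ gives

$$|e_{ik}|\le Ct^2e^{Ct}\phi_i+2n^{-6}.$$

Since $w$ has a bounded exponential moment and $r\to0$, we have $t^2e^{Ct}=O_*(r)$. Both claims now follow from $\phi_i^2\le\phi_i$, $\mathbb E_x[\phi_i]=p$, $|e_{ik}|\le1$, and $n^{-6}\le\bar pr^2$. ∎

### B.3 Proof of Lemma A.3

Drop the subscript $h$. Since $\mathcal R\to0$, we have $d\le n$ and $nr\le2\ell$. The assumptions are symmetric in the outcomes, and (A.1) holds with the same $v$ whichever outcome is of interest. Hence, the bounds (A.1)–(A.11) apply to every $\hat V^{(j)}$, with the same center $m$ and the same constants.

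For a set $J$ of one or two outcomes, let $U^J$ collect the population residuals of all outcomes on a constant and the outcomes in $J$. Put

$$S_{ik}^J=\langle U_i^J,U_k^J\rangle\qquad\text{and}\qquad A_{ik}^J=\mathbb I\{|S_{ik}^J|\ge d\delta\}.$$

Thus, $A^{\{j\}}$ is the matrix $\check A$ for outcome $j$. For a null pair, put $p^J(t)=\mathbb P\{|S_{ik}^J|\ge t\}$. We claim that, for any fixed $C$, uniformly over $J$ and $|t-d\delta|\le C\ell$,

$$\sqrt{p^J(t)}=(1+o(1))\sqrt q+O(\mathcal R).\tag{B.2}$$

This follows from three observations.

First, the largest selection probability of a null pair is at most $q$ at thresholds above $\delta$, and exceeds $q$ at thresholds below $\delta$. By (A.5) and the continuity of $p^{\{0\}}$, we obtain $p^{\{0\}}(d\delta)=(1+o(1))q$.

Second, the function $z\mapsto\sqrt{F(z,0,1)}$ is Lipschitz. Given $U_i^J$, the variable $S_{ik}^J$ is centered normal with variance at least $c\chi^2_{d-1}$. By Minkowski's inequality, $\sqrt{p^J}$ is therefore Lipschitz with constant $C/\sqrt d$.

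Third, the difference $S_{ik}^J-S_{ik}^{J'}$ is a bilinear form of bounded rank and norm in the centered data for units $i$ and $k$. It is thus a sum of a bounded number of products of normal variables with bounded variances, and so

$$\mathbb P\{|S_{ik}^J-S_{ik}^{J'}|>C\ell\}\le n^{-6}.\tag{B.3}$$

As $\ell/\sqrt d\lesssim\mathcal R$, these observations give (B.2).

**Part (i).** For each outcome, (B.2) gives $\sqrt{\bar p}\lesssim\sqrt q+\mathcal R$. By (A.9), the values of $p$ for different outcomes differ by $O(d^{-1/2})$. Hence,

$$n\bar pr\le2\bar p\ell\lesssim q\ell+\mathcal R.$$

Substituting into (A.11) proves both claims.

**Part (ii).** Here, $\alpha$, $d\ell/n$, and $1/d$ are all $o(q)$. By (B.2), a null pair satisfies

$$\mathbb P\{A_{ik}^J=1\}=(1+o(1))q\qquad\text{and}\qquad\mathbb P\big\{\big||S_{ik}^J|-d\delta\big|\le C\ell\big\}=o(q).\tag{B.4}$$

There are $O(ns)=o(n^2q)$ non-null pairs. All estimates below are uniform over outcomes.

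*Step 1: Comparison with the infeasible estimator.* We show that

$$\|T-\check T\|_2=o(\sqrt q).\tag{B.5}$$

By (A.2) and (A.8), it suffices to show that $\mathbb E[\operatorname{Var}_x(T-\check T)\mathbb I_{\mathcal G}]=o(q)$. Fix $x\in\mathcal G$. We split this variance by conditioning on $\zeta=\Theta^\top U$.

Given $\zeta$, the matrices $U$ and $Z=U-\Theta\zeta$ differ by a constant. Both have row covariance

$$K'=\Lambda-\Lambda\Theta(\Theta^\top\Lambda\Theta)^{-1}\Theta^\top\Lambda.$$

This matrix satisfies (A.3). It lies between $c\Pi$ and $CI_n$, because $y^\top K'y=\min_b\,(y-\Theta b)^\top\Lambda(y-\Theta b)$. We may thus apply Lemma 3.1, given $(x,\zeta)$, to $f_{ik}=x_ix_k(A_{ik}-\check A_{ik})/n$. We bound the two resulting terms after averaging over $\zeta$.

For the first term, consider

$$\langle Z_i,Z_k\rangle-\langle U_i,U_k\rangle=\langle Z_i-U_i,Z_k\rangle+\langle U_i,Z_k-U_k\rangle.$$

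Given $x$, the rows of $Z-U$ have covariance at most $C(\ell/n)\Omega$. By (A.3) and Wick's formula, the mean and the variance of this difference are both $O(d\ell/n)$. It therefore exceeds one in absolute value with probability $o(q)$. Since $U$ is independent of $x$, (B.4) gives $\mathbb P_x\{A_{ik}\ne\check A_{ik}\}=o(q)$ for null pairs, uniformly on $\mathcal G$. The first term thus has expectation $o(q)$.

For the second term, let $k\ne i$, and split the residual of $Z_k$ on $Z_i$ as $aX'+bX''$. Here, $Z_i$, $X'$, and $X''$ are independent, and $X',X''\sim\mathsf N(0,\Omega)$. The vector $aX'$ is a function of $(Z_i,\zeta)$, while $X''$ is independent of $(Z_i,\zeta)$. The residual variances

$$a^2+b^2=K_{kk}-K_{ik}^2/K_{ii}\qquad\text{and}\qquad b^2=K'_{kk}-(K'_{ik})^2/K'_{ii}$$

both equal $1-\lambda_{ik}^2+O_*(1/n)$. Hence, $a^2=O_*(1/n)$. As in (A.4),

$$\mathbb P_x\{A_{ik}=1\mid Z_i,\zeta\}=F\big(z_i,\ \mu_{ik}+a\sqrt{K_{ii}}\,N',\ K_{ii}b^2\big),$$

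where $N'=\langle X_i,X'\rangle/|\Omega^{1/2}X_i|$ is standard normal.

By (B.1) and $d\le n$, this probability differs from $\phi_i$ by at most $C\min\{1,d\lambda_{ik}^2\}+O_*(1/n)$ in the norm $\|\cdot\|_x$. This bound is trivial for $k=i$. The same argument applies to $\check A$, with $(U,\Lambda)$ in place of $(Z,K)$. In each case $\phi_i$ cancels from the sum over $k$. By (A.6), the second term is $O_*(\alpha)$.

It remains to bound the variance of the conditional means given $\zeta$. Write $U$ as a linear function of a standard Gaussian vector $G$. Let $P_1$ and $P_2$ be the orthogonal projections for which $P_1G$ and $P_2G$ are equivalent to $(Z_i,Z_k)$ and $\zeta$, respectively.

The distinct rows among $Z_i,Z_k$ have a well-conditioned covariance, as does $\zeta$. The cross-covariance is given by the corresponding rows of $\Pi\Lambda\Theta$. Thus, $\varrho=\|P_2P_1\|_{\rm op}$ satisfies $\varrho^2\lesssim(w_i^2+w_k^2)/n$, and eventually $\varrho^2\le1/3$. The function $f=A_{ik}$ is even and depends only on $P_1G$, so $f_1=0$ and $f_a=P_1^{\otimes a}f_a$. By (G2) and (G3),

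$$\operatorname{Var}_x\big(\mathbb E_x[A_{ik}\mid\zeta]\big)\le\sum_{a\ge2}\varrho^{2a}|f_a|^2\le9\varrho^4\,\mathbb P_x\{A_{ik}=1\}^{3/2}.$$

Summing standard deviations over pairs, and using (A.5), shows that $\mathbb E_x[T\mid\zeta]$ has conditional standard deviation $O_*(q^{3/4}+s/n)$. The same bound holds for $\check T$, with $\Lambda\Theta$ in place of $\Pi\Lambda\Theta$. This proves (B.5).

*Step 2: The average across outcomes.* For $j\in J$, define

$$\Xi_j^J=\frac1n\Big((\hat\varepsilon^{(j)})^\top A^J\hat\varepsilon^{(j)}-\operatorname{tr}(MA^J)\Big),$$

and write $\Xi_j=\Xi_j^{\{j\}}$. The absolute row sums of $M$ are bounded, so Lemma A.1 gives $\operatorname{Var}(n^{-1}\operatorname{tr}(MA^{\{j\}}))\lesssim1/n$. Together with (A.10) and (B.5), this yields

$$\|D^{(j)}-\Xi_j\|_2=o(\sqrt q).\tag{B.6}$$

Let $J=\{j,l\}$ with $j\ne l$. The pair $(A^{\{j\}},A^J)$ is independent of $\hat\varepsilon^{(j)}$. By (G1), (B.3), and (B.4),

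$$\|\Xi_j-\Xi_j^J\|_2^2\lesssim n^{-2}\,\mathbb E\|A^{\{j\}}-A^J\|_{\rm F}^2=o(q).$$

Likewise, $\|\Xi_j\|_2^2\lesssim q$. The matrix $A^J$ is independent of $(\hat\varepsilon^{(j)},\hat\varepsilon^{(l)})$, so (G1) gives $\mathbb E[\Xi_j^J\Xi_l^J]\lesssim\gamma_{jl}^2q$. Thus, for all $j,l$,

$$\mathbb E[\Xi_j\Xi_l]\le C\gamma_{jl}^2q+o(q).$$

Since $\sum_{j,l}\gamma_{jl}^2\lesssim d$, we obtain $\|d^{-1}\sum_{j\ge1}\Xi_j\|_2=o(\sqrt q)$. By (B.6), this proves the first claim.

*Step 3: The spread across outcomes.* Fix an outcome, and put $\phi=F(d\delta/|\Omega^{1/2}U_i|,0,1)$. Since $p\to0$, (A.9) implies that $\sqrt d\,\delta\to\infty$. Hence, $\phi=o(1)$ uniformly on the event $|U_i|^2\le Cd$. The complement of this event has probability at most $2e^{-d}=o(q)$. Since $\mathbb E[\phi]=p$, it follows that $\mathbb E[\phi^2]=o(q)$.

If all three pairs among $i,k,k'$ are null, then $\mathbb E[\check A_{ik}\check A_{ik'}]=\mathbb E[\phi^2]$. There are $O(n^2s)$ other triples, so $\mathbb E|\check A\mathbf 1|^2=o(n^3q)$. Lemma A.1 then gives

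$$\operatorname{Var}(\mathbf 1^\top\check A\mathbf 1)\lesssim\mathbb E|\check A\mathbf 1|^2=o(n^4q^2).$$

As $\check A$ has entries in $\{0,1\}$, these bounds and (B.4) show that

$$\|H\check AH\|_{\rm F}^2\ge\mathbf 1^\top\check A\mathbf 1-\frac2n|\check A\mathbf 1|^2=(1+o_p(1))n^2q.$$

By (G1), the variance of $\Xi_j$ given $\check A$ is $2n^{-2}\|\Lambda^{1/2}H\check AH\Lambda^{1/2}\|_{\rm F}^2$. This is at least $cq$ with probability tending to one. For each fixed $t>0$, (G4) and (B.6) now give

$$\max_j\mathbb P\{|D^{(j)}|\le t\sqrt q\}\le C\sqrt t+o(1).$$

By Markov's inequality, with probability at least $1-2C\sqrt t-o(1)$, at least half of the auxiliary outcomes satisfy $|D^{(j)}|>t\sqrt q$. On that event, $d^{-1}\sum_{j\ge1}(D^{(j)})^2\ge t^2q/2$. Taking $t$ small proves the second claim. ∎
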